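# Coherent Estimation of All Marginals Costs a Factor log log d

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of $d$ categorical variables is often queried on a few variables at a time. Any one marginal table with $k$ cells can be estimated from $n$ samples with Kullback–Leibler risk $k/n$, but the standard estimates of different tables contradict each other. We ask whether a single joint estimator can attain this rate on all of its marginals. We prove that it cannot, and we determine the loss: over a fixed alphabet, the optimal factor is $(1/e+o(1))\log\min\{n,\log d\}$. Smoothing toward the uniform distribution, however it is tuned, loses a factor of order $\min\{d,\log n\}$. Our estimator learns the distribution toward which it smooths, and adapts to the sparsity of every marginal. Our lower bound rests on a dictatorship test. As consequences, compatible masked predictors have a strictly worse rate than incompatible ones, and a generator that is rate-optimal on triples of variables must, on some distributions, output near-copies of its training data.

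## 1 Introduction

Masked language models, any-order autoregressive models and masked diffusions are trained to predict any variable from any subset of the others (Uria et al., 2014; Ou et al., 2025). Bayesian networks and contingency tables are likewise used through many different marginals. One would like the answer to each query to be accurate. One would also like the answers to be *coherent*, meaning that they come from a single joint distribution. We determine how far these requirements can be met together in Kullback–Leibler (KL) divergence.

Each is easy to meet alone. Adding one to every count of a table with $k$ cells gives risk at most $k/n$, which is the minimax order for $k\le n$ (Paninski, 2004; Kamath et al., 2015). The total pseudo-count then depends on the table, so the estimates are incoherent. Coherence is restored by using the same total pseudo-count for all tables, that is, by taking marginals of

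$$(1-\theta)\,\mu^{(n)}+\theta\,\mathrm{Unif},\tag{1}$$

where $\mu^{(n)}$ is the empirical law. But small tables need $\theta\lesssim1/n$, while a table with $k$ cells needs $\theta\gtrsim k/n$.

This conflict is old. It underlies the priors of Perks (1947), the choice of an equivalent sample size for Bayesian networks (Heckerman et al., 1995; Silander et al., 2007), and the search for one prior that serves many quantities of interest (Berger et al., 2015). To our knowledge, it has remained open whether a better prior, or any joint estimator, avoids it. We give the question a minimax formulation, defining the *price of coherence* as the smallest factor by which a joint estimator can exceed $k/n$ on its worst marginal. Over a fixed alphabet, known results place this price between a constant and $O(\min\{d,\log n\})$.

We prove the following.

- We construct one estimator whose risk on every marginal, with $k$ cells and unknown support size $l$, is $O\big(l\,[\log(ek/l)+\log\log d]/n\big)$ over a fixed alphabet (Theorem 1). The first term is the sparse minimax rate for that marginal alone.
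- We prove a lower bound for all estimators (Theorem 2). The two bounds identify the price as $(1/e+o(1))\log\min\{n,\log d\}$, including its leading constant (Theorem 3).
- We deduce that masked predictors lose a factor of the same order when their conditionals must be compatible (Corollary 1). We also determine, up to constants, how much novelty a generator can guarantee while respecting the rules that hold among triples of variables (Theorem 4).

**Relation to previous work.** Mourtada (2026) establishes the rate $l\log(ek/l)/n$ for a single sparse table and attains it by data-dependent smoothing. Blunda et al. (2026) transfer this rate to discrete diffusion. They also show, under mild conditions, that label smoothing of masked conditionals is compatible only when it comes from (1). A single conditional table is treated in arXiv:2612.31097. These guarantees concern one table at a time. We use two concentration results from the first two papers, stated in Appendix A, and Lemma 1 is a variant of their risk decomposition.

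Choosing a back-off distribution to respect lower-order statistics goes back to Kneser and Ney (1995). Covering missed regions by an iteratively built mixture is the idea of boosted generative models (Tolstikhin et al., 2017). Our construction has to do both, for all subsets of variables at once.

The lower bound uses the long code and its tests (Blum et al., 1993; Bellare et al., 1998; Parnas et al., 2002). Its closest antecedent is due to Ullman and Vadhan (2011), who encode signed records so that synthetic data with accurate low-order marginals can be decoded to a training record. Their result is computational and assumes one-way functions. We replace the signatures by one hidden random label, which gives an unconditional bound. Other settings in which memorization is necessary are studied by Feldman (2020) and Brown et al. (2021).

**Notation.** We write $[d]=\{1,\dots,d\}$, $\log_+z=\max\{0,\log z\}$ and $H^2(p,q)=\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2$. Logarithms are natural. The letter $C$ denotes a universal constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

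## 2 Preliminaries

Let $\mathcal V=\{0,\dots,K-1\}$ and $\mathcal X=\mathcal V^d$, with $K\ge2$ and $d\ge16$. We observe a sample $S$ of $n\ge3$ independent draws from an unknown law $\mu$ on $\mathcal X$. Throughout,

$$\Lambda:=\min\{n,\log d\}.$$

For nonempty $A\subseteq[d]$, we call the elements of $\mathcal V^A$ *patterns*. We write $k_A=K^{|A|}$ for their number and $\mu_A$ for the marginal of $\mu$ on $A$.

**The price of coherence.** An estimator $\hat\mu$ maps $S$ to a law on $\mathcal X$. Its risk on $A$ and its price are

$$r_A(\hat\mu,\mu):=\mathbb E\,\mathrm{KL}(\mu_A\mid\hat\mu_A),\qquad \Pi(\hat\mu):=\max_{A\ne\emptyset}\ \sup_\mu\ \frac{n}{k_A}\,r_A(\hat\mu,\mu).$$

The price of coherence is $\Pi^\star:=\inf_{\hat\mu}\Pi(\hat\mu)$. If each $A$ could use its own estimator, the corresponding quantity would be at most $1$.

**Leakage.** Let $Y$ be drawn from $\hat\mu$, given $S$. The *leakage* of $\hat\mu$ is the worst-case probability that it generates an impossible pattern on a given triple:

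$$\varepsilon(\hat\mu):=\max_{|A|=3}\ \sup_\mu\ \mathbb P\big(Y_A\notin\operatorname{supp}\mu_A\big).$$

Since $\mathrm{KL}(p\mid q)\ge-\log q(\operatorname{supp}p)\ge1-q(\operatorname{supp}p)$, we have

$$\varepsilon(\hat\mu)\le\max_{|A|=3}\sup_\mu r_A(\hat\mu,\mu)\le K^3\,\Pi(\hat\mu)/n.\tag{2}$$

**Uniform smoothing.** No tuning of (1) has a small price.

**Proposition 1.** *If $\hat\mu$ has the form (1), where $\theta\in[0,1]$ is any function of the sample, then $\Pi(\hat\mu)\ge\frac19\log\min\{n,K^d\}-C\log K$.*

## 3 Statistical rates for coherent estimators

### 3.1 Smoothing toward a learned distribution

We look for a law $\nu$ that is close to $\mu$ on every marginal, so that mixing it in does little harm. It must also give enough mass to the unseen patterns that $\mu$ is likely to produce. The unknown $\mu$ has both properties. We turn them into constraints that can be checked on the data, and $\mu$ then shows that the constraints are feasible.

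Set $L:=\log(8dK)$ and $\beta_A:=3|A|L$. Take disjoint batches $S_0,S_1,\dots$ from $S$, of sizes $n_0=\lceil n/2\rceil$ and $n_t=\lfloor n/(4t^2)\rfloor$ for $t\ge1$. Let $\bar\mu$ be the empirical law of $S_0$. Let $D_A$ be the number of patterns on $A$ that occur in $S_0$, and $W_{A,1}$ the set of those that do not.

Define $\mathcal C$ as the set of laws $\rho$ on $\mathcal X$ such that, for every nonempty $A$,

$$n_0H^2(\rho_A,\bar\mu_A)\le14D_A+91\beta_A,\tag{3}$$

$$n_0\,\rho_A(E)\le3\sqrt{k_A|E|}+\beta_A\quad\text{for all }E\subseteq W_{A,1}.\tag{4}$$

Note that $\bar\mu\in\mathcal C$. Condition (4) prevents a law from concentrating its unseen mass on a few patterns.

We now proceed in rounds $t=1,2,\dots$, where $W_{A,t}$ is the set of patterns not yet covered. Let $N_{A,t}$ count the points of $S_t$ whose pattern on $A$ lies in $W_{A,t}$. Using a fixed selection rule, choose $\nu^t\in\mathcal C$ such that

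$$N_{A,t}\le2n_t\,\nu^t_A(W_{A,t})+t\beta_A\quad\text{for every nonempty }A.\tag{5}$$

If there is no such law, or if $n_t=0$, take $\nu^t=\bar\mu$. Then set

$$W_{A,t+1}:=\{v\in W_{A,t}:\ \nu^t_A(v)<1/(tn)\}.$$

If much mass remains uncovered on $A$, then (5) forces $\nu^t$ to charge $W_{A,t}$, and (4) forces it to cover many new patterns. This cannot happen often, since there are only $k_A$ patterns.

Finally, let $\nu:=\sum_{t\ge1}\nu^t/(t(t+1))$. For a parameter $\gamma\in[1,n]$, our estimator is

$$\hat\mu^{(\gamma)}:=(1-\eta-\theta)\,\mu^{(n)}+\eta\,\nu+\theta\,\mathrm{Unif}(\mathcal X),\qquad \eta:=\tfrac14\min\{1,\gamma/L\},\quad\theta:=\frac{\gamma}{4n},\tag{6}$$

where $\mu^{(n)}$ is the empirical law of the whole sample.

### 3.2 Upper bounds

The first lemma isolates the contribution of unseen patterns to the risk.

**Lemma 1.** *Let $p$ be a law on a finite set with support size $l$, and let $(N_v)$ be the counts of $n$ independent draws from $p$. If $q$ is a random law with $q(v)\ge N_v/(2n)$ for all $v$, then*

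$$\mathbb E\,\mathrm{KL}(p\mid q)\le16\,\mathbb EH^2(p,q)+\mathbb E\sum_{v:N_v=0}p(v)\log_+\frac1{nq(v)}+\frac{Cl}n .$$

The second lemma shows that $\nu$ has the properties we asked for.

**Lemma 2.** *For every $\mu$ and every nonempty $A$, the following hold.*

1. *$\mathbb EH^2(\mu_A,\nu_A)\lesssim(|\operatorname{supp}\mu_A|+|A|L)/n$.*
2. *If a pattern $v$ does not occur in $S$ and $v\notin W_{A,t}$, then $\nu_A(v)\ge1/(t^3n)$.*
3. *With probability at least $1-(dK)^{-2}$, for all $t\ge1$,*
$$n\,\mu_A(W_{A,t})\lesssim k_A/\sqrt t+t^3|A|L .$$

Combining the two lemmas gives the upper bound.

**Theorem 1.** *Let $L_\star:=L\log^8L$ and $\gamma\in[1,n]$. For every $\mu$ and every nonempty $A$, with $k=k_A$ and $l=|\operatorname{supp}\mu_A|$,*

$$r_A(\hat\mu^{(\gamma)},\mu)\le\frac{l}{en}\log_+\frac{\min\{l,L_\star\}}{\gamma}+C\,\frac{l\log(ek/l)+|A|\gamma}{n}.$$

The estimator depends on neither $A$ nor $l$. For $\gamma=1$, the term $|A|\gamma$ is absorbed by $l\log(ek/l)$. Larger values of $\gamma$ move the cost from large tables to small ones.

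### 3.3 Lower bounds and the minimax price

An estimator with small leakage must respect every rule that holds among three variables. The next lemma uses such rules to force its output to encode a training point.

**Lemma 3 (Decoding).** *Let $d\ge6^4$, let $U$ be a set with $1\le|U|\le\min\{n,\sqrt d\}$, and let $|A|\le d/2$. Prescribe a pattern on $A$ for each $u\in U$. Let $Z_1,\dots,Z_n$ be independent, each taking every value in $U$ with probability $1/n$ and the value $\bot$ otherwise.*

*There is a random map $c:U\cup\{\bot\}\to\mathcal X$, independent of the $Z_j$, that agrees with the prescribed patterns, satisfies $c(\bot)=0$, and has the following property. For every estimator with leakage $\varepsilon$, run on $S=(c(Z_1),\dots,c(Z_n))$, there is a random $\hat Z\in\{Z_1,\dots,Z_n,\bot\}$ such that*

$$\mathbb P\big(Y_i\ne c_i(\hat Z)\big)\lesssim K\varepsilon\Big(1+\frac{|U|}{\log d}\Big)\quad\text{for every }i\in[d].$$

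*If $|U|=n$, the same bound holds for $\mathbb P(\hat Z=\bot)$.*

Such an estimator can put little mass on unseen patterns, and this raises its risk.

**Theorem 2.** *Let $\gamma\ge1$ and suppose that $\varepsilon(\hat\mu)\le\gamma/n$. By (2), this holds if $\hat\mu$ has worst-case risk at most $\gamma/n$ on every triple. For every $A$ with $1\le|A|\le d/2$ and every integer $2\le l\le\min\{k_A,n,\sqrt d\}$, there is a law $\mu$ with $|\operatorname{supp}\mu_A|=l$ such that*

$$r_A(\hat\mu,\mu)\ge\frac{l}{en}\log\frac{\min\{l,\log d\}}{K|A|\gamma}-\frac{Cl}n .$$

Theorems 1 and 2 describe the same trade-off in $\gamma$, up to the factors $K|A|$ and $L_\star/\log d$ inside the logarithm. They yield our main result.

**Theorem 3 (Price of coherence).** *For all $K\ge2$, $d\ge16$ and $n\ge3$,*

$$\Big|\Pi^\star-\frac1e\log\Lambda\Big|\le C\log(K\log\Lambda),$$

*and $\hat\mu^{(1)}$ attains the upper bound. In particular, for fixed $K$ and $\Lambda\to\infty$,*

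$$\Pi^\star=\Big(\frac1e+o(1)\Big)\log\min\{n,\log d\}.$$

A posterior predictive distribution is an estimator in our sense. Hence no prior on the joint table is within a constant factor of the minimax rate on all marginals, uniformly in $n$ and $d$. In squared Hellinger distance there is no such price, since the empirical law has risk at most $k_A/n$ on every $A$.

## 4 Consequences for generative models

### 4.1 Masked prediction

A *masked predictor* $\psi$ maps the sample to a law $\psi_{A,i}(\cdot\mid v)$ on $\mathcal V$, for each possibly empty $A$, each $i\notin A$ and each $v\in\mathcal V^A$. It is *compatible* if, for every sample, these laws are the conditionals of one positive law on $\mathcal X$. Define

$$\Pi_{\rm c}(\psi):=\max_{A,i}\ \sup_\mu\ \frac{n}{K^{|A|+1}}\ \mathbb E\sum_v\mu_A(v)\,\mathrm{KL}\big(\mu(X_i=\cdot\mid X_A=v)\ \big|\ \psi_{A,i}(\cdot\mid v)\big).$$

**Corollary 1.** *The predictor that applies add-one smoothing separately in each context has $\Pi_{\rm c}\le1$. In contrast,*

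$$\Big(1-\frac1K\Big)\Pi^\star\le\inf_{\psi\text{ compatible}}\Pi_{\rm c}(\psi)\le\frac1e\log\Lambda+C\log(K\log\Lambda).$$

Conditionals along one fixed order are always compatible, since their product is a joint law. The loss in Corollary 1 therefore comes from supporting many orders with one distribution.

### 4.2 Copying the training data

Let $\operatorname{dist}(y,S)$ be the Hamming distance from $y$ to the nearest point of $S$, divided by $d$. We compare the novelty of a generated point $Y$ with that of a fresh draw $X'\sim\mu$:

$$\operatorname{nov}(\hat\mu,\mu):=\mathbb E\operatorname{dist}(Y,S),\qquad\operatorname{nov}(\mu):=\mathbb E\operatorname{dist}(X',S).$$

**Theorem 4.** *Let $K=2$, $d\ge\max\{n^2,6^4\}$ and $\varepsilon\in[0,1]$.*

1. *For every estimator with leakage at most $\varepsilon$, there is a law $\mu$ with $\operatorname{nov}(\mu)\ge1/32$ and $\operatorname{nov}(\hat\mu,\mu)\le Cn\varepsilon/\Lambda$.*
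2. *Some estimator with leakage at most $\varepsilon$ satisfies, for every $\mu$,*
$$\operatorname{nov}(\hat\mu,\mu)\ge\min\Big\{1,\frac{n\varepsilon}{40\Lambda}\Big\}\Big(\operatorname{nov}(\mu)-\frac1d\Big).$$

For example, take $d=n^2$ and any generator with risk $O(1/n)$ on every triple. On some distribution, its output differs from a training point in an expected fraction $O(1/\log n)$ of the coordinates, whereas a fresh draw differs in a constant expected fraction. Allowing leakage of order $(\log n)/n$ removes this obstruction.

## 5 Conclusion

We have determined the statistical cost of answering all marginal queries with one distribution, including its leading constant over a fixed alphabet. The cost is unbounded, but its dependence on $d$ is doubly logarithmic where that of uniform smoothing is linear. Two questions remain. Our estimator solves convex feasibility problems in $K^d$ variables, and we do not know whether an efficient one exists. Also, Theorem 2 gives nothing once $|A|$ reaches order $\log d$, so very large marginals may be able to avoid the cost.

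## A Background

### A.1 Useful results

**Divergences.** The function $H$ is a metric, $H^2\le2$, and $H^2$ is convex in each argument. Let $h(a,b)=a\log(a/b)-a+b$, so that $\mathrm{KL}(p\mid q)=\sum_vh(p(v),q(v))$. The function $h$ is nonnegative, jointly convex and positively homogeneous. For a random law $q$ and a random set $W$, it follows that $\mathbb E\,\mathrm{KL}(p\mid q)\ge h(\mathbb Ep(W),\mathbb Eq(W))$. Hence

$$\mathbb E\,\mathrm{KL}(p\mid q)\ge a\log\frac a{eb}\qquad\text{if }\mathbb Ep(W)=a\text{ and }\mathbb Eq(W)\le b.\tag{7}$$

**Binomial tails.** If $N$ is binomial with mean $\lambda$, then $\mathbb Ee^N\le e^{2\lambda}$ and $\mathbb Ee^{-N}\le e^{-\lambda/2}$. Therefore, for $x\ge0$,

$$\mathbb P(N\ge2\lambda+x)\le e^{-x},\qquad\mathbb P(N\le\lambda/2-x)\le e^{-x}.\tag{8}$$

**A single table.** Let $p$ be a law on $k\ge2$ cells with support size $l$. Let $(N_v)$ and $\bar p$ be the counts and the empirical law of $n\ge2$ draws. The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ gives

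$$\mathbb EH^2(p,\bar p)\le l/n.\tag{9}$$

Let $M=\sum_{v:N_v=0}p(v)$ be the missing mass. Using Minkowski's inequality for the second bound,

$$\mathbb EM\le\sum_vp(v)e^{-np(v)}\le\frac l{en},\qquad(\mathbb EM^2)^{1/2}\le\sum_vp(v)e^{-np(v)/2}\le\frac ln.\tag{10}$$

The add-one estimator $q(v)=(N_v+1)/(n+k)$ has risk at most $k/n$. Indeed, $\mathrm{KL}(p\mid q)\le\sum_vp(v)^2/q(v)-1$ and $\mathbb E[p(v)/(N_v+1)]\le1/(n+1)$.

Finally, let $k_{\rm eff}=\sum_v\min\{1,np(v)\}$ and let $D$ be the number of observed cells. We use the following two results.

- (Mourtada, 2026, Lemma 4.) For $x>0$, $\ \mathbb P\big(nH^2(p,\bar p)>4k_{\rm eff}+7x\big)\le2e^{-x}$.
- (Blunda et al., 2026, Appendix B.4.) $\ \mathbb P(D\le0.3\,k_{\rm eff})\le e^{-k_{\rm eff}/21}$.

Applying the second when $k_{\rm eff}>21x$, we obtain

$$\mathbb P\big(nH^2(p,\bar p)>14D+91x\big)\le3e^{-x}.\tag{11}$$

### A.2 Proof of Proposition 1

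The claim is trivial if $n<K$. Otherwise take the largest $m\le d-1$ with $k:=K^m\le n$, so that $k\ge\min\{n,K^d\}/K$. Let $\mu$ vanish on the coordinates outside $[m]$ and give mass $1/n$ to each nonzero pattern on $[m]$. Write $\Pi=\Pi(\hat\mu)$.

On coordinate $d$, the estimator gives mass at least $\theta/2$ to impossible symbols. As in (2), this implies $\mathbb E\theta\le2K\Pi/n$. Let $W$ be the set of unseen nonzero patterns on $[m]$. Then $\hat\mu_{[m]}(W)\le\theta$, while

$$\mathbb E\mu_{[m]}(W)=\frac{k-1}n\Big(1-\frac1n\Big)^n\ge\frac k{8n}.$$

By (7), $8\Pi\ge\log(k/(16eK\Pi))$. Since $\log\Pi\le\Pi$, we get $9\Pi\ge\log k-\log(16eK)$. ∎

## B Proofs of Section 3

### B.1 Proofs of Section 3.2

**Proof of Lemma 1.** Fix $v$ and write $a=p(v)$, $b=q(v)$. If $a\le9b$, then

$$h(a,b)\le\frac{(a-b)^2}b=(\sqrt a-\sqrt b)^2\big(1+\sqrt{a/b}\big)^2\le16(\sqrt a-\sqrt b)^2,$$

the case $a=b=0$ being trivial. If $a>9b$, then $N_v\le2nb\le na/4$ and $h(a,b)\le a\log(a/b)$. Since $b\ge1/(2n)$ when $N_v\ge1$,

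$$\log\frac ab\le\log_+(2na)+\mathbf 1\{N_v=0\}\log_+\frac1{nb}.$$

By (8), $\mathbb P(N_v\le na/4)\le e^{-na/4}$. The first term on the right therefore contributes at most $a\log_+(2na)e^{-na/4}\le C/n$ in expectation, and nothing if $a=0$. Summing over $v$ concludes. ∎

**Proof of Lemma 2.** *Item 1.* Every $\nu^t$ satisfies (3), so $\nu$ does too by convexity. Now use $D_A\le|\operatorname{supp}\mu_A|$, the triangle inequality, and (9) for $S_0$.

*Item 2.* Such a pattern lies in $W_{A,1}$ and is removed in some round $s<t$. Hence $\nu_A(v)\ge\frac1{s(s+1)}\cdot\frac1{sn}\ge\frac1{t^3n}$.

*Item 3.* Let $G$ be the event that $\mu\in\mathcal C$ and that, for all nonempty $A$ and all $t\ge1$,

$$\tfrac12n_t\mu_A(W_{A,t})-t\beta_A\le N_{A,t}\le2n_t\mu_A(W_{A,t})+t\beta_A.\tag{12}$$

We first bound $\mathbb P(G^c)$. Fix $A$ and write $k=k_A$.

By (11), $\mu$ violates (3) with probability at most $3e^{-\beta_A}$.

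A fixed set $E$ of patterns is missed by $S_0$ with probability at most $e^{-n_0\mu_A(E)}$. The number of sets of size $j$ is at most $(ek/j)^j\le e^{2\sqrt{jk}}$. So $\mu$ violates (4) with probability at most $e^{-\beta_A}\sum_{j=1}^ke^{-\sqrt{jk}}\le e^{-\beta_A}$.

The set $W_{A,t}$ is determined by $S_0,\dots,S_{t-1}$. Given these batches, $N_{A,t}$ is binomial with mean $n_t\mu_A(W_{A,t})$. By (8), the probability that (12) fails for some $t$ is at most $2\sum_{t\ge1}e^{-t\beta_A}\le4e^{-\beta_A}$.

Summing over $A$ gives

$$\mathbb P(G^c)\le8\sum_{m\ge1}d^m(8dK)^{-3m}\le(dK)^{-2}.$$

Now assume that $G$ holds, and fix $A$ and $t$. If $n_t=0$, then $n<4t^2$ and the claim is trivial. Otherwise $n_s\ge n/(8s^2)$ for all $s\le t$. The law $\mu$ is feasible in every round, so $\nu^s$ satisfies (5). Combining (5) with the left side of (12),

$$n\mu_A(W_{A,s})\le4n\nu^s_A(W_{A,s})+32s^3\beta_A.\tag{13}$$

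The sets $E_s=W_{A,s}\setminus W_{A,s+1}$ are disjoint, and $[t/2,t]$ contains at least $t/2$ integers. Hence $|E_s|\le2k/t$ for some $s\in[t/2,t]$. For this $s$, apply (4) to $E_s$, and recall that each pattern in $W_{A,s+1}$ has $\nu_A^s$-mass below $1/(sn)$. This gives

$$n\nu_A^s(W_{A,s})\le6k\sqrt{2/t}+2\beta_A+2k/t.$$

The claim follows from (13) and $W_{A,t}\subseteq W_{A,s}$. ∎

**Proof of Theorem 1.** Let $p=\mu_A$, $q=\hat\mu^{(\gamma)}_A$ and $r=k/l$. Since $\eta+\theta\le1/2$, Lemma 1 applies. By convexity, (9), item 1 of Lemma 2 and $\eta L\le\gamma$,

$$\mathbb EH^2(p,q)\le\frac ln+\eta\,\mathbb EH^2(p,\nu_A)+2\theta\lesssim\frac{l+|A|\gamma}n.$$

Let $\Xi=\sum_{v:N_v=0}p(v)\log_+\frac1{nq(v)}$. It remains to prove that

$$n\,\mathbb E\,\Xi\le\frac le\log_+\frac{\min\{l,L_\star\}}\gamma+Cl\log(er).\tag{14}$$

*Bound from the uniform component.* We have $nq(v)\ge\gamma/(4k)$ for all $v$. By (10),

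$$n\,\mathbb E\,\Xi\le\frac le\log_+\frac{4k}\gamma\le\frac le\log_+\frac l\gamma+Cl\log(er).\tag{15}$$

*Bound from the learned component.* Set $t_i=2^i\lceil r\rceil^2$, and let $I$ be the least integer with $2^I\ge\log^2(4k)$. Every unseen pattern $v$ satisfies

$$\log_+\frac1{nq(v)}\le\log\frac1\eta+3\log t_0+3\log2\sum_{i=0}^{I-1}\mathbf 1\{v\in W_{A,t_i}\}+\log(4k)\,\mathbf 1\{v\in W_{A,t_I}\}.\tag{16}$$

If $v\in W_{A,t_I}$, this follows from $nq(v)\ge1/(4k)$. Otherwise, take the least $i$ with $v\notin W_{A,t_i}$. Item 2 of Lemma 2 gives $nq(v)\ge\eta/t_i^3$, and the sum in (16) equals $i$.

We have $k/\sqrt{t_i}\le2^{-i/2}l$, $t_I\le8r^2\log^2(4k)$ and $|A|\lesssim\log(4k)$. On the event $G$ from the proof of Lemma 2, item 3 therefore gives

$$n\sum_{i=0}^{I-1}p(W_{A,t_i})+n\log(4k)\,p(W_{A,t_I})\lesssim l+r^6L\log^8(4k).$$

On $G^c$ we use $\Xi\le M\log(4k)\le dKM$. The Cauchy–Schwarz inequality and (10) give $n\,\mathbb E[\Xi\,\mathbf 1_{G^c}]\le l$. Using (10) once more for the first two terms of (16), we obtain

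$$n\,\mathbb E\,\Xi\le\frac le\log_+\frac L\gamma+Cl\log(er)+Cr^6L\log^8(4k).\tag{17}$$

*Combining the bounds.* Note that $\log L\ge1$, so $L\le L_\star$. If $l\le L_\star$, then (15) is (14). If $l>L_\star$ and $l\ge r^6L\log^8(4k)$, then (17) implies (14).

In the remaining case, $L_\star<l<r^6L\log^8(4k)$. Since $k=rl$ and $\log^8(4k)\lesssim\sqrt k$, we get $\sqrt k\lesssim r^7L$. Hence $\log(4k)\lesssim\log(er)\log L$, and so

$$l\lesssim r^6\log^8(er)\,L_\star\lesssim r^7L_\star .$$

Thus $\log l\le\log L_\star+C\log(er)$, and (15) again implies (14). ∎

### B.2 Proofs of Section 3.3

**Proof of Lemma 3.** Let $b=\lfloor\frac14\log_2d\rfloor\ge(\log d)/6$. Partition $U$ into $J=\lceil|U|/b\rceil$ blocks $B_1,\dots,B_J$ of size at most $b$. Let $F$ be a uniformly random subset of $U$, independent of the $Z_j$. Outside $A$, the vector $c(u)$ contains

- a bit $\mathbf 1\{u\in f\}$ for each block $B$ and each subset $f\subseteq B$;
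- a bit $\mathbf 1\{u\in B_1\cup\dots\cup B_j\}$ for each $j\le J$;
- one label bit $\mathbf 1\{u\in F\}$.

These occupy at most $J(2^b+1)+1\le3d^{3/4}\le d/2$ coordinates, and all remaining coordinates are zero. Read the corresponding coordinates of $Y$ as bits, treating every nonzero symbol as $1$. Call them $\varphi_B(f)$, $\pi_j$ and $\xi$ respectively, and put $\pi_0=0$.

A *rule* is a statement about at most three coordinates that is true of $c(u)$ for every $u\in U\cup\{\bot\}$. Given $F$, the sample is drawn independently from a fixed law. So for each value of $F$, the vector $Y$ breaks any given rule with conditional probability at most $\varepsilon$.

*Step 1: each block is close to a parity.* Fix a block $B$ and write $\varphi=\varphi_B$. For $T\subseteq B$, let $\chi_T(f)=|f\cap T|\bmod2$. For $f\subseteq B$, let $\alpha_f$ be the fraction of sets $g\subseteq B$ for which the rule

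$$\varphi(f)=\varphi(g)\oplus\varphi(f\triangle g)$$

is broken. Let $\alpha$ be the average of $\alpha_f$ over $f$. Both have conditional expectation at most $\varepsilon$ given $F$.

We recall the Fourier analysis of this test (Bellare et al., 1996). If $w_T$ is the average of $(-1)^{\varphi(f)+\chi_T(f)}$ over $f$, then $\sum_Tw_T^2=1$ and

$$1-2\alpha=\sum_Tw_T^3\le\max_Tw_T.$$

Let $T_B$ be a maximizer, chosen as a function of $Y$ alone, and write $\chi=\chi_{T_B}$. Then $\varphi$ and $\chi$ disagree on at most a fraction $\alpha$ of their inputs.

If $\varphi(f)\ne\chi(f)$, the rule is broken whenever $\varphi$ and $\chi$ agree at both $g$ and $f\triangle g$. Hence $\mathbf 1\{\varphi(f)\ne\chi(f)\}\le\alpha_f+2\alpha$, and

$$\mathbb P\big(\varphi_B(f)\ne\chi_{T_B}(f)\mid F\big)\le3\varepsilon\quad\text{for every }f\subseteq B.\tag{18}$$

*Step 2: the parity involves at most one point.* For fixed $f,g\subseteq B$, the identity $\varphi(f)\varphi(g)=\varphi(f\cap g)$ is a rule. With (18), this gives

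$$\mathbb P\big(\chi(f)\chi(g)\ne\chi(f\cap g)\big)\le10\varepsilon.$$

Over $\mathbb F_2$, we have

$$\chi(f)\chi(g)+\chi(f\cap g)=\sum_{u\ne u'\in T_B}\mathbf 1\{u\in f\}\,\mathbf 1\{u'\in g\}.$$

If $|T_B|\ge2$, this is a nonzero bilinear form, so it equals $1$ for at least a quarter of the pairs $(f,g)$. Averaging over $(f,g)$ gives $\mathbb P(|T_B|\ge2)\le40\varepsilon$.

*Step 3: that point has been observed.* Let $O=\{Z_1,\dots,Z_n\}\cap U$. Let $\mathcal E_B$ be the event that $T_B=\{u\}$ for some $u\notin O$. This event and the point $u$ are determined by $(Z_1,\dots,Z_n,Y)$.

The sample depends on $F$ only through $F\cap O$. Given $(Z_1,\dots,Z_n,Y)$, the bit $\mathbf 1\{u\in F\}$ is therefore a fair coin for every $u\in U\setminus O$. It follows that

$$\mathbb P\big(\mathcal E_B\text{ and }\xi\ne\mathbf 1\{u\in F\}\big)=\tfrac12\,\mathbb P(\mathcal E_B).$$

On the event on the left, $\chi(B)=1$ and $\chi(F\cap B)\ne\xi$. So either $\varphi$ differs from $\chi$ at $B$ or at $F\cap B$, or $Y$ breaks the rule "if $\varphi(B)=1$, then $\xi=\varphi(F\cap B)$". By (18), $\mathbb P(\mathcal E_B)\le2(3+3+1)\varepsilon=14\varepsilon$.

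*Step 4: decoding.* Set $\hat Z=u$ for the first block with $T_B=\{u\}$ and $u\in O$. If there is no such block, set $\hat Z=\bot$. Consider the event that, for every $j$,

- $T_{B_j}$ is empty or consists of one observed point;
- $\varphi_{B_j}(B_j)=\chi_{T_{B_j}}(B_j)$;
- $Y$ obeys the rule "if $\pi_j=1$, then $\pi_{j-1}=1$ or $\varphi_{B_j}(B_j)=1$".

It fails with probability at most $(40+14+3+1)J\varepsilon=58J\varepsilon$. Assume that it holds, and fix $i\in[d]$.

If $\hat Z=\bot$, then $\varphi_B(B)=0$ for all blocks, so $\pi_J=0$. Hence $Y_i=0=c_i(\bot)$, unless $Y$ breaks the rule "if $\pi_J=0$, then $Y_i=0$".

If $\hat Z=u\in B$, then $\varphi_B(B)=1$. For $a\in\mathcal V$, let $f_{B,a}=\{u'\in B:c_i(u')=a\}$, which is a fixed set given $F$. Suppose that, for every $a$, we have $\varphi_B(f_{B,a})=\chi_{T_B}(f_{B,a})$ and $Y$ obeys the rule "if $\varphi_B(B)=1$ and $Y_i=a$, then $\varphi_B(f_{B,a})=1$". Taking $a=Y_i$ gives $u\in f_{B,a}$, that is, $Y_i=c_i(u)$.

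A union bound over blocks and symbols yields

$$\mathbb P\big(Y_i\ne c_i(\hat Z)\big)\le58J\varepsilon+\varepsilon+4KJ\varepsilon .$$

Since $J\le1+6|U|/\log d$, this is the first claim. If $|U|=n$, the bit corresponding to $\pi_J$ equals $1$ almost surely under the data law. Then $\mathbb P(\pi_J=0)\le\varepsilon$, and $\mathbb P(\hat Z=\bot)\le59J\varepsilon$. ∎

**Proof of Theorem 2.** Put $z=\min\{l,\log d\}/(K|A|\gamma)$. For $C\ge1$, the claim is trivial if $z\le1$ or $d<6^4$, so assume neither.

Apply Lemma 3 with $U$ a set of $l-1$ nonzero patterns on $A$, each prescribed as its own pattern. The marginal $p$ of $c(Z_1)$ on $A$ does not depend on $c$ and has support size $l$. Let $W\subseteq U$ be the set of unobserved patterns, and let

$$a:=\mathbb Ep(W)=\frac{l-1}n\Big(1-\frac1n\Big)^n .$$

Since $2\le l\le n$, we have $\frac l{8n}\le a\le\frac ln$ and $a\ge\frac l{en}\big(1-\frac2l\big)$.

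The pattern of $c(\hat Z)$ on $A$ never lies in $W$. A union bound over $i\in A$ therefore gives

$$\mathbb E\,\hat\mu_A(W)=\mathbb P(Y_A\in W)\lesssim\frac{K|A|\gamma}n\Big(1+\frac l{\log d}\Big)\le\frac{2l}{nz}.$$

By (7), the risk averaged over $c$ is at least $a\log z-Ca$. Since $0<\log z\le l$, this is at least $\frac l{en}\log z-Cl/n$. Some realization of $c$ has risk at least the average. ∎

**Proof of Theorem 3.** *Upper bound.* Apply Theorem 1 with $\gamma=1$. Since $l\log(ek/l)\le k$ and $|A|\le k$,

$$\frac nk\,r_A(\hat\mu^{(1)},\mu)\le\frac1e\log\min\{k,L_\star\}+C.$$

If $k\ge n\log n$, we use instead $\hat\mu^{(1)}_A(v)\ge1/(4nk)$, which bounds the left side by $(n/k)\log(4nk)\le C$. Therefore

$$\Pi(\hat\mu^{(1)})\le\frac1e\log\min\{n\log n,L_\star\}+C.$$

If $\Lambda=n$, the first term of the minimum gives the claim. If $\Lambda=\log d$, then $L\le K\Lambda$, so $\log L_\star\le\log\Lambda+9\log(K\log\Lambda)$ and the second term gives it.

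*Lower bound.* The claim is trivial if $\Lambda<K$. Otherwise choose $m\ge1$ with $\Lambda/K<K^m\le\Lambda$. It suffices to consider an estimator with $\Pi(\hat\mu)\le\log\Lambda$. By (2), Theorem 2 applies with $\gamma=K^3\log\Lambda$, $A=[m]$ and $l=K^m$. Since $m\le\log_2\Lambda$, it gives

$$\Pi(\hat\mu)\ge\frac1e\log\frac{\Lambda}{K^5\,m\log\Lambda}-C\ge\frac1e\log\Lambda-C\log(K\log\Lambda).\qquad∎$$

## C Proofs of Section 4

**Proof of Corollary 1.** By the chain rule, the risk of a positive estimator on $A\cup\{i\}$ equals its risk on $A$ plus its conditional risk for $i$ given $A$. In particular, the conditional risk is at most the risk on $A\cup\{i\}$.

Add-one smoothing in each context gives the conditionals of the add-one estimator on $A\cup\{i\}$, whose risk is at most $K^{|A|+1}/n$. This proves the first claim. The same comparison, applied to the positive estimator $\hat\mu^{(1)}$, proves the upper bound.

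Conversely, let $\psi$ be compatible, with joint law $\hat\mu$. Adding the coordinates of $A$ one at a time,

$$r_A(\hat\mu,\mu)\le\Pi_{\rm c}(\psi)\sum_{j=1}^{|A|}\frac{K^j}n\le\frac K{K-1}\,\Pi_{\rm c}(\psi)\,\frac{k_A}n.$$

Hence $\Pi_{\rm c}(\psi)\ge(1-1/K)\Pi^\star$. ∎

**Proof of Theorem 4.** *Item 1.* Let $s=\lceil\log_2n\rceil$, and let $U$ consist of $n$ distinct vectors in $\mathbb F_2^s$. Our assumption on $d$ gives $d\ge4n\ge2^{s+1}$. Prescribe for $u$ the values at $u$ of all $2^s$ linear forms, each repeated $\lfloor d/2^{s+1}\rfloor$ times. This uses at most $d/2$ coordinates, and two distinct points differ in at least $d/8$ of them.

Apply Lemma 3, and let $\mu^c$ be the law of $c(Z_1)$ given $c$. A fresh draw is unobserved with probability $(1-1/n)^n\ge1/4$, so $\operatorname{nov}(\mu^c)\ge1/32$ for every $c$. On the other hand, $c(\hat Z)$ is a training point whenever $\hat Z\ne\bot$. Hence

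$$\mathbb E_c\operatorname{nov}(\hat\mu,\mu^c)\le\mathbb P(\hat Z=\bot)+\frac1d\sum_{i=1}^d\mathbb P\big(Y_i\ne c_i(\hat Z)\big)\lesssim\varepsilon\Big(1+\frac n{\log d}\Big)\le\frac{2n\varepsilon}\Lambda .$$

Some realization of $c$ has novelty at most this average.

*Item 2.* Let $\mathcal C'$ be the set of laws that give mass at most $5(\log d)/n$ to every pattern on three coordinates that is absent from $S$. This set is compact and contains $\mu^{(n)}$. There are at most $d^4$ patterns on triples, so $\mathbb P(\mu\notin\mathcal C')\le d^4e^{-5\log d}=1/d$.

Let $\rho$ maximize $\sum_y\rho(y)\operatorname{dist}(y,S)$ over $\mathcal C'$, and set

$$\hat\mu=(1-\eta)\mu^{(n)}+\eta\rho,\qquad\eta=\min\Big\{1,\frac{n\varepsilon}{40\Lambda}\Big\}.$$

On any triple there are at most eight impossible patterns. Each is almost surely absent from $S$, and so has $\rho$-mass at most $\min\{1,5(\log d)/n\}\le5\Lambda/n$. The leakage is therefore at most $40\eta\Lambda/n\le\varepsilon$.

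When $\mu\in\mathcal C'$, the expected distance to $S$ under $\rho$ is at least that under $\mu$. Since distances lie in $[0,1]$, we conclude that $\operatorname{nov}(\hat\mu,\mu)\ge\eta\,(\operatorname{nov}(\mu)-1/d)$. ∎
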